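# Tests for almost stochastic dominance between random vectors: contact sets and root-$n$ inference for the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baíllo, Cárcamo and Mora-Corral test almost stochastic dominance between two real variables through their difference of means and their $\mathrm L^1$-Wasserstein distance. For random vectors this approach seems blocked, since the empirical distance has worst-case error $n^{-1/d}$ in dimension $d\ge3$. We show that this rate is caused by a contact set. For positive bounded densities on a convex body, the error is $o(n^{-1/d})$ if and only if a suitably defined contact set is null, which holds whenever the densities differ almost everywhere. A finite-sample bound then gives root-$n$ normal limits, centred at the true distance, and bootstrap consistency. These hold in dimension 2 under very weak conditions, and in dimension 3 when the densities cross once. They can fail for $d\ge4$, but a projection estimator restores the normal limit in every dimension, for instance for any two distinct analytic densities on a convex body. Asymptotically exact tests for multivariate almost dominance follow.

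## 1. Introduction and motivation

We first recall the univariate theory and the obstacle to extending it.

#### Almost stochastic dominance and the contact set

Almost stochastic dominance (ASD), due to Leshno and Levy (2002), ranks two prospects when all agents with moderate marginal utilities agree. Its strength is measured by the *minimum violation ratio* (MVR) $\epsilon_0$. Baíllo, Cárcamo and Mora-Corral (2024), hereafter BCM, write the first-order MVR as a function of their 2-dimensional stochastic dominance (2DSD) index $(\mathrm EX_2-\mathrm EX_1,\,W)$, where $W$ is the $\mathrm L^1$-Wasserstein distance.

Their analysis rests on a dichotomy. The empirical index is asymptotically normal, and the standard bootstrap is consistent, exactly when the *contact set* $\{F_1=F_2\}$ of the distribution functions is null.

#### Several attributes and the curse of dimensionality

Comparisons of welfare or performance often involve several attributes. Multivariate ASD is studied by Tsetlin and Winkler (2018) and, through optimal transport, by Rioux et al. (2024), Müller and Wiesel (2026) and Light (2026). To obtain a limit law, Rioux et al. pass to an entropically regularized parameter.

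The reason is the behaviour of the empirical distance. Its worst-case error is $\sqrt{\log n/n}$ in the plane (Ajtai, Komlós and Tusnády, 1984) and $n^{-1/d}$ for $d\ge3$ (Dudley, 1969). No estimator improves on this by more than logarithms (Niles-Weed and Rigollet, 2022). Even for densities with $m$ derivatives, the minimax rate is $n^{-(m+1)/(2m+d)}$ up to logarithms (Liang, 2019).

Limit laws centred at the population value are known on the line, on finite spaces (Sommerfeld and Munk, 2018) and for a Gaussian-smoothed distance (Sadhu, Goldfeld and Kato, 2021). Smooth costs give faster rates (Manole and Niles-Weed, 2024) and limit laws for $d\le3$ (Hundrieser et al., 2024). However, $|x-y|$ is smooth only off the diagonal, so these results apply to $W$ when the supports are separated. Populations compared in dominance studies, such as women and men, normally share their support.

#### The topic of this paper

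We ask whether the dichotomy of BCM has a multivariate form, and whether it allows root-$n$ inference on $W$ and $\epsilon_0$ for densities with a common support. To our knowledge, no root-$n$ limit law centred at $W$ was available in this setting for any $d\ge2$.

#### Our contributions

1. We define a contact set in $\mathbb R^d$. For $d\ge3$, the plug-in error is $o(n^{-1/d})$ if and only if this set is null (Theorem 2).
2. We bound the nonlinear part of the empirical distance in terms of the *transport density*, the analogue of $|F_1-F_2|$ (Theorem 3). We control the set where this density is small using only the difference of the two densities (Theorem 1). No regularity of transport maps or potentials is assumed.
3. We obtain root-$n$ normal limits and bootstrap consistency in dimensions 2 and 3 (Theorem 4 and Corollary 1). This range is sharp for the plug-in estimator (Proposition 2).
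4. We construct a root-$n$ asymptotically normal estimator in every dimension (Theorem 5).

Several tools are borrowed. Transport rays and densities come from Evans and Gangbo (1999) and Caffarelli, Feldman and McCann (2002), and we use the decomposition into rays in the form of Klartag (2017). Writing the sampling error as the divergence of a vector field is standard in matching problems (Ambrosio, Stra and Trevisan, 2019). The Efron–Stein argument for fluctuations is that of del Barrio and Loubes (2019). Combining quadratic stability with a density estimator follows the treatment of the quadratic cost by Manole et al. (2024).

#### Organization of this paper

Section 2 defines the order and the index, and Section 3 the contact set. Section 4 contains the estimation theory, and Section 5 the tests. Proofs are in the Appendix.

## 2. Almost stochastic dominance and the 2DSD index for random vectors

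Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is open and convex. The vectors $X_1,X_2$ are integrable and have laws $\mu_1\ne\mu_2$ on $\Omega$, with densities $0<\rho_j\le B$. We put
$$f=\rho_1-\rho_2 .$$
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\mathbb B_r$ for the ball of radius $r$ about the origin, and $\mathrm{Lip}_1$ for the 1-Lipschitz functions on $\mathbb R^d$. By Kantorovich–Rubinstein duality,
$$W=\min_\pi\int|x-y|\,d\pi(x,y)=\max_{v\in\mathrm{Lip}_1}\int vf ,$$
where $\pi$ ranges over couplings of $\mu_1$ and $\mu_2$. A maximizer is called a *potential*.

Fix a unit vector $e$ of reference marginal utilities. For $0\le\epsilon\le1/2$, we write $X_1\preceq^\epsilon X_2$ if $\mathrm Ev(X_1)\le \mathrm Ev(X_2)$ for every Lipschitz utility $v$ with $|\nabla v-e|\le1-2\epsilon$. These utilities are the functions $e\cdot x+(1-2\epsilon)w(x)$ with $w\in\mathrm{Lip}_1$. Hence
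$$X_1\preceq^\epsilon X_2\iff D\ge(1-2\epsilon)W,\qquad D=e\cdot(\mathrm EX_2-\mathrm EX_1).$$
The 2DSD index is $(D,W)$, and we define the MVR by
$$\epsilon_0=\tfrac12\,(1-D/W).\tag{1}$$

**Example 1 (The real line).** For $d=1$ and $e=1$ the utilities satisfy $2\epsilon\le v'\le2(1-\epsilon)$. We recover the order of Leshno and Levy and the first-order index of BCM.

## 3. The contact set and the transport density

For a potential $u$, consider $\{x\in\Omega:|\nabla u(x)|<1\}$. A countable convex combination of normalized potentials is a potential, and its set contains those of its components up to null sets. There is therefore a largest such set, up to null sets. We call it the **contact set** $\mathcal C$.

On the line, potentials satisfy $u'=-\operatorname{sgn}(F_1-F_2)$ where $F_1\neq F_2$ and are otherwise free. Thus $\mathcal C$ is the contact set of BCM. The role of $|F_1-F_2|$ is played by the following classical object.

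**Proposition 1.** *Let $u$ be a potential. There is an integrable function $\sigma\ge0$, vanishing outside $\Omega$, such that $|\nabla u|=1$ a.e. on $\{\sigma>0\}$ and, for every Lipschitz $v$,*
$$\int vf=\int\sigma\,\nabla v\cdot\nabla u .\tag{2}$$
*In particular,*
$$\int(u-v)f\ \ge\ \frac12\int\sigma\,|\nabla v-\nabla u|^2,\qquad v\in\mathrm{Lip}_1 .\tag{3}$$
*Moreover, $f=0$ a.e. on $\mathcal C$.*

From now on $u$ is a fixed potential and $\sigma$ is the *transport density* constructed in the proof. We list the conditions used below. Each result states which ones it needs.

**Assumption 1 (Support condition).** $\Omega$ is bounded.

**Assumption 2 (Margin condition).** $f$ is Lipschitz on $\Omega$, and $|\{x\in\Omega:|f(x)|\le t\}|\le At^a$ for all $t>0$, for some $A>0$ and $a\in(0,1]$.

**Assumption 3 (Single crossing).** $f=gp$ on $\Omega$, where $p$ is a nonconstant affine function and $g$ lies between two positive constants.

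**Assumption 4 (Sampling condition).** The sample sizes tend to infinity and $n_1/(n_1+n_2)\to\lambda\in[0,1]$.

For bounded $\Omega$, Assumption 2 holds with $a=1$ if $f$ is $C^1$ near $\overline\Omega$ and $\nabla f\neq0$ on $\{f=0\}$. It holds with some $a>0$ whenever $f$ is real analytic near $\overline\Omega$, by Weierstrass preparation. Assumption 3 covers the logistic model $\rho_1=\rho_2\exp(p)$ with $\rho_2$ bounded away from zero.

**Theorem 1.**

(a) *If $f$ is $L$-Lipschitz on $\Omega$, then for all $t,N>0$,*
$$|\{x\in\Omega\cap\mathbb B_N:\sigma(x)\le t\}|\le C_d\int_{\Omega\cap\mathbb B_{N+B/L}}\min\{1,Lt/f^2\}.$$

(b) *Under Assumptions 1 and 3, $\int_\Omega\sigma^{-1/2}<\infty$.*

## 4. Estimation and asymptotic properties

### 4.1 Plug-in estimation and the role of the contact set

We observe independent i.i.d. samples $\{X_{j,i}\}_{i\le n_j}$, $j=1,2$, with empirical measures $\hat\mu_j$. Let $\hat W$ be the distance between $\hat\mu_1$ and $\hat\mu_2$. Put
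$$n=\min(n_1,n_2)\ge3,\qquad r_n=\sqrt{\frac{n_1n_2}{n_1+n_2}},\qquad \eta_n=\begin{cases}\sqrt{\log n/n},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
With $\Delta_n=(\hat\mu_1-\mu_1)-(\hat\mu_2-\mu_2)$, define $R_n$ by
$$\hat W-W=\int u\,d\Delta_n+R_n .\tag{4}$$
Then $R_n=\sup_{v\in\mathrm{Lip}_1}\int(v-u)\,d(\hat\mu_1-\hat\mu_2)\ge0$, and $\mathrm ER_n$ is the bias of $\hat W$. Let $R_n^*$ be the same supremum computed from standard bootstrap resamples. Its expectation is always taken over both the data and the resampling. Finally, set
$$\tau^2(g)=(1-\lambda)\operatorname{Var}g(X_1)+\lambda\operatorname{Var}g(X_2).$$

**Theorem 2.** *Let Assumptions 1 and 4 hold.*

(a) *If $|\mathcal C|=0$, the potential is unique on $\Omega$ up to a constant, $\mathrm ER_n=o(\eta_n)$, and $r_n(\hat W-\mathrm E\hat W)\rightsquigarrow N(0,\tau^2(u))$.*

(b) *If $|\mathcal C|>0$, then $\mathrm ER_n\ge c\,n^{-1/d}$ for some $c>0$, and $r_n(\hat W-W)$ has no centred normal limit.*

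*Consequently, for $d\ge3$, $\mathrm E|\hat W-W|=o(n^{-1/d})$ if and only if $|\mathcal C|=0$.*

By Proposition 1, the rate $n^{-1/d}$ can only occur when the densities coincide on a set of positive measure. The next theorem, which is the main estimate of the paper, quantifies the gain.

**Theorem 3.** *Under Assumption 1, there is $C=C(\Omega,B)$ such that*
$$\mathrm ER_n+\mathrm ER_n^*\le C\int_\Omega\min\Big\{\eta_n,\frac{\eta_n^2}{\sigma(x)}\Big\}\,dx .\tag{5}$$
*The right side is $O(\eta_n^{1+a/2})$ under Assumption 2 and $o(\eta_n^{3/2})$ under Assumption 3.*

To interpret (5), view the sampling error as a flow of mass of size $\eta_n$. Where the populations already require a flow of larger size $\sigma$, the error only bends it, at a cost of second order.

### 4.2 Asymptotic distribution of the plug-in estimator

**Theorem 4.** *Let Assumption 4 hold, together with one of the following conditions.*

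(a) *$d=2$, $\Omega$ is bounded, $f$ is Lipschitz on $\Omega$, and $|\{x\in\Omega:|f|\le t\}|=o\big((\log\frac1t)^{-1/2}\big)$ as $t\downarrow0$.*

(b) *$d=2$, $\Omega$ is arbitrary, $\rho_1$ and $\rho_2$ decay faster than every power of $|x|$, $f$ is Lipschitz on $\Omega$, and $\int_{\Omega\cap\mathbb B_N}\log_+(1/|f|)\le AN^A$ for some $A\geq2$ and all $N\ge1$.*

(c) *$d=3$, and Assumptions 1 and 3 hold.*

*Then $\mathrm ER_n+\mathrm ER_n^*=o(n^{-1/2})$, and*
$$r_n(\hat W-W)\rightsquigarrow N(0,\tau^2(u)).$$

**Example 2.** Condition (b) holds for any two distinct nondegenerate bivariate normal laws, and for the corresponding lognormal laws. In these cases $f=\rho_2(\exp Q-1)$, where $Q$ is a nonzero polynomial in the coordinates or in their logarithms.

**Proposition 2.** *Let $d\ge3$, $n_1=n_2$, $\Omega=(0,1)^d$ and $k\in\{1,2,\dots\}$. Take $\rho_2=1$ and $\rho_1(x)=1+\theta'(x_1)$, where $\theta(t)=t^k(1-t)/(2k+2)$. Then $\sigma(x)=\theta(x_1)$ and*
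$$\mathrm ER_n\ge c\,\eta_n^{1+1/k}.$$
*In particular, $r_n(\hat W-W)$ has no centred normal limit if $k=1$ and $d\ge4$, or if $k=2$ and $d=3$.*

This matches (5) for $k\ge2$, and up to a logarithm for $k=1$. The case $k=1$ satisfies Assumption 3, so Theorem 4(c) does not extend to $d\geq 4$. The case $k=2$ satisfies Assumption 2 with $a=1$. In dimension 3 that assumption therefore gives the root-$n$ rate, by Theorem 3, but not a centred limit.

### 4.3 Root-$n$ estimation in any dimension

Let $\Omega$ be bounded, $0<h\le1$, and $m\ge1$ an integer. Partition $\Omega$ into the Voronoi cells of a maximal $h$-separated subset. Let $\Pi$ be the orthogonal projection in $\mathrm L^2(\Omega)$ onto the functions that are polynomials of degree less than $m$ on each cell. It acts on measures through its kernel. Define
$$\tilde W=\sup_{v\in\mathrm{Lip}_1}\int v\;\Pi(\hat\mu_1-\hat\mu_2).$$
For $m=1$ this is the distance between two histograms.

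**Theorem 5.** *Let $d\ge3$, let Assumptions 1 and 2 hold, and let $f$ have bounded weak derivatives of order $m$ on $\Omega$. Then*
$$\mathrm E\Big|\tilde W-W-\int u\,d\Delta_n\Big|\le C\Big(h^{m+1}+hn^{-1/2}+(nh^{d-2})^{-(2+a)/4}\Big).$$
*In particular, under Assumption 4, $r_n(\tilde W-W)\rightsquigarrow N(0,\tau^2(u))$ if $h=n^{-\beta}$ with*
$$\frac1{2(m+1)}<\beta<\frac{a}{(2+a)(d-2)} .\tag{6}$$

Only the difference of the densities has to be smooth. For $d=3$ and $a=1$, histograms with $1/4<\beta<1/3$ suffice. If $f$ is analytic near $\overline\Omega$, then $m$ is arbitrary and (6) can be met in every dimension.

## 5. Testing almost stochastic dominance

We consider the three null hypotheses of BCM: $\epsilon_0\ge\epsilon$, $\epsilon_0\le\epsilon$ and $\epsilon_0=\epsilon$. Let $\hat\epsilon_0$ and $\tilde\epsilon_0$ be given by (1), with sample means in $D$ and with $\hat W$ and $\tilde W$ respectively. Let $\hat\epsilon_0^*$ be the bootstrap version of $\hat\epsilon_0$. Put
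$$\psi(x)=\frac{e\cdot x+(1-2\epsilon_0)u(x)}{2W}.$$
Let $\hat\tau^2$ be the sample version of $\tau^2(\psi)$, computed from $\hat W$, $\hat\epsilon_0$ and a potential $\hat u$ of $(\hat\mu_1,\hat\mu_2)$.

**Corollary 1.** *Let $0<\epsilon_0<1$. Then $\tau^2(\psi)>0$, and the following hold.*

(a) *Under the conditions of Theorem 4, $r_n(\hat\epsilon_0-\epsilon_0)\rightsquigarrow N(0,\tau^2(\psi))$. The conditional law of $r_n(\hat\epsilon_0^*-\hat\epsilon_0)$ converges in probability to the same limit.*

(b) *Under the conditions of Theorem 5, with Assumption 4 and (6), $r_n(\tilde\epsilon_0-\epsilon_0)/\hat\tau\rightsquigarrow N(0,1)$.*

In case (a), the percentile algorithm of BCM applies unchanged. For example, we reject $\epsilon_0\ge\epsilon$ when the $(1-\alpha)$-quantile of $\hat\epsilon_0^*$ is at most $\epsilon$. In case (b), we reject it when $\tilde\epsilon_0+z_{1-\alpha}\hat\tau/r_n\le\epsilon$, where $z_{1-\alpha}$ is the normal quantile. The other two hypotheses are treated with the lower and two-sided bounds. Each test is consistent, and its rejection probability tends to $\alpha$ when $\epsilon_0=\epsilon$.

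**Remark.** These statements concern a fixed pair of distributions, and we make no claim of uniform level near pairs with $|\mathcal C|>0$. The proofs also use the Euclidean norm. Utility classes defined by a box of gradients are covered only in that dominance for a ball implies dominance for every box inside it.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line and never depend on the sample sizes or on $h$.

### A.1 Tools and proof of Proposition 1

**Rays.** A *ray* is a maximal open segment of $\Omega$ along which $u$ varies with slope one. We identify a ray $I$ with an interval $(s_0,s_1)$ by arclength, oriented so that $u$ decreases. Let $\mathcal T$ be the union of the rays.

We use Klartag (2017, Theorems 1.4 and 1.5), applied to $\Omega$ with Lebesgue measure. The rays partition $\mathcal T$. There are a measure $q$ on the set of rays and positive weights $J=J_I$, with $J^{1/(d-1)}$ concave on $I$, such that
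$$\int_{\mathcal T}g\,dx=\int\!\!\int_I gJ\,ds\,dq(I)$$
for measurable $g\ge0$. Furthermore, $f=0$ a.e. outside $\mathcal T$, and $\int_IfJ\,ds=0$ for $q$-a.e. $I$.

Let $\ell(s)$ be the distance from $s$ to the nearer end of its ray. Concavity gives two inequalities.

- **(J1)** $J(t)\le2^{d-1}J(s)$ if $|t-s|\le\ell(s)$.
- **(J2)** $J(t)\ge J(s)(1-|t-s|/h)^{d-1}$ if $t$ lies between $s$ and a point of $\overline I$ at distance $h$ from $s$.

By (J2), the supremum of $J$ on a bounded subinterval is at most $d$ times its mean there.

*Proof of Proposition 1.* Put $M(s)=\int_{s_0}^sfJ$, which vanishes at both ends of a.e. ray. We first show that $M\ge0$.

An optimal plan $\pi$ between $f_+dx$ and $f_-dx$ is concentrated on pairs $x\ne y$ in $\mathcal T$ with $u(x)-u(y)=|x-y|$. By the strict triangle inequality, such points lie on the same ray. Hence, for a measurable union $U$ of rays and $t\in\mathbb R$,
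$$\int_{U\cap\{u>t\}}f=\pi\{x\in U,\ u(x)>t\ge u(y)\}\ge0 .$$
Taking rational $t$ and using continuity, we get $M\ge0$ on a.e. ray.

Define $\sigma=M/J$ on $\mathcal T$ and $\sigma=0$ elsewhere. At a.e. point of $\mathcal T$, the ray has direction $-\nabla u$ and $|\nabla u|=1$. Integration by parts gives
$$\int_IvfJ\,ds=\int_IM\,\nabla v\cdot\nabla u\,ds .$$
On unbounded rays this is justified by the finite first moments. Integrating over rays with $v=u$ gives $\int\sigma=W$, and general $v$ gives (2). Inequality (3) follows from $|\nabla v-\nabla u|^2\le2(1-\nabla v\cdot\nabla u)$. Finally, take a potential that defines $\mathcal C$. Then $\mathcal C$ is a.e. disjoint from its set $\mathcal T$, so $f=0$ a.e. on $\mathcal C$. ∎

Integrating $fJ$ from the nearer end and using (J1), we also obtain
$$\sigma\le2^{d-1}B\,\ell .\tag{7}$$

**Vector fields.** Fix a ball $\mathbb B^0\subset\Omega$, and for $z\in\Omega$ put
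$$K(z,y)=\frac{z-y}{|\mathbb B^0|\,|z-y|^d}\int_{|z-y|}^\infty 1_{\mathbb B^0}\Big(z+t\frac{y-z}{|y-z|}\Big)t^{d-1}\,dt .$$
Then $K(z,\cdot)$ is supported in the convex hull of $z$ and $\mathbb B^0$, and $|K(z,y)|\le C(1+|z|)^d|z-y|^{1-d}$. For Lipschitz $w$, polar coordinates about $z$ show that $\int\nabla w\cdot K(z,\cdot)$ equals $w(z)$ minus the mean of $w$ on $\mathbb B^0$. Thus, for a signed measure $\nu$ on $\Omega$ with zero mass and finite first moment,
$$\int w\,d\nu=\int_\Omega\nabla w\cdot K\nu,\qquad K\nu(y)=\int K(z,y)\,d\nu(z).\tag{8}$$
We write $k_h$ for the uniform density on $\mathbb B_h$, and $w_h=k_h*w$.

### A.2 Proof of Theorem 1

(a) Points with $f^2\le24dLt$ contribute at most $24d$ times the integral. They include a.e. point outside $\mathcal T$. We treat the remaining points with $f>0$. Those with $f<0$ are symmetric, using the other end of the ray.

Let $s$ be a point of a ray with $\sigma(s)\le t$ and $\delta=f(s)>\sqrt{24dLt}$. Put $h=\min\{\delta/(2L),\,s-s_0\}$. On $(s-h,s)$ we have $f\ge\delta/2$. Since $M(s-h)\ge0$, (J2) gives
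$$t\ge\sigma(s)\ge\frac{\delta h}{2d}.$$
This excludes $h=\delta/(2L)$, so $h=s-s_0\le2dt/\delta$. The value $\delta_0=f(s_0+)$ therefore lies in $[\delta/2,3\delta/2]$.

Put $h_0=3dt/\delta_0$ and $h_1=\delta_0/(2L)$, which depend only on the ray. Every point under consideration lies in $(s_0,s_0+h_0]$, and $h_0/h_1=6dLt/\delta_0^2<1$.

Within distance $h_1$ of $s_0$ we have $0<f\le3\delta_0/2$. Since $\int_IfJ=0$, the ray contains $(s_0,s_0+h_1)$, and on this interval $h_0/h_1\le14d\min\{1,Lt/f^2\}$. Consequently,
$$\int_{s_0}^{s_0+h_0}J\le d\,\frac{h_0}{h_1}\int_{s_0}^{s_0+h_1}J\le14d^2\int_{s_0}^{s_0+h_1}\min\{1,Lt/f^2\}\,J .$$
If one of the points lies in $\mathbb B_N$, the last interval lies in $\mathbb B_{N+B/L}$. Integration over rays proves (a).

(b) Normalize $|\nabla p|=1$. Since $f\ne0$ a.e., the rays cover almost all of $\Omega$. Those contained in the hyperplane $\{p=0\}$ are negligible. Almost every other ray crosses it, because $\int_IfJ=0$. Place the crossing at $s=0$. As $M\ge0$, we have $p=-\omega s$ on the ray, with $0<\omega\le1$ and $s_0<0<s_1$.

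The integrals $\int_{s_0}^0|t|J(t)\,dt$ and $\int_0^{s_1}tJ(t)\,dt$ are comparable, again because $\int_IfJ=0$. If $|s_0|\le s_1$, the first is at most $CJ(0)s_0^2$ by (J1), and the second is at least $cJ(0)s_1^2$ by (J2). The other case is symmetric. Hence $|s_0|$ and $s_1$ are comparable, uniformly over rays, and (J2) gives $\sup_IJ\le CJ(0)$.

For $s<0$, restrict the integral defining $M(s)$ to $(s_0,(s_0+s)/2)$, where $f\ge c\,\omega|s_0|$. By (J2),
$$\sigma(s)\ge c\,\omega|s_0|(s-s_0).$$
Likewise $\sigma(s)\ge c\,\omega s_1(s_1-s)$ for $s>0$. The length of the ray cancels on integration:
$$\int_I\sigma^{-1/2}J\,ds\le CJ(0)\,\omega^{-1/2}\le CJ(0)/\omega .$$
Finally, Fatou's lemma gives
$$\int\frac{J(0)}{\omega}\,dq\le\liminf_{t\downarrow0}\frac{|\{x\in\Omega:|p(x)|<t\}|}{2t}<\infty .\qquad∎$$

### A.3 Proof of Theorem 2

Normalize $u$ and a measurably chosen empirical potential $\hat u$ to vanish at a fixed point of $\Omega$. Norms are taken over $\Omega$. Replacing one observation of sample $j$ lowers $R_n$ by at most $2\|\hat u-u\|_\infty/n_j$. The Efron–Stein inequality gives
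$$\operatorname{Var}R_n\le 8n^{-1}\,\mathrm E\|\hat u-u\|_\infty^2 .\tag{9}$$
So $r_n(\hat W-W)$ has bounded variance. If it converges in law, its means are bounded and converge to the mean of the limit. Thus
$$\text{a centred normal limit requires } \mathrm ER_n=o(n^{-1/2}).\tag{10}$$

(a) The average of two potentials has a unit gradient a.e. Their gradients therefore agree a.e., which proves uniqueness.

Almost surely $\hat\mu_j\to\mu_j$ weakly, so every uniform limit point of $\hat u$ is a potential. By the Arzelà–Ascoli theorem, $\|\hat u-u\|_\infty\to0$ a.s. With (4) and (9), this proves the limit law. It also gives $\nabla\hat u\to\nabla u$ weakly in $\mathrm L^2$. Since $|\nabla u|=1$,
$$\int_\Omega|\nabla\hat u-\nabla u|^2\le2\int_\Omega(1-\nabla\hat u\cdot\nabla u)\to0\quad\text{a.s.}\tag{11}$$

Because $\int(\hat u-u)f\le0$, formula (8) gives $R_n\le\int_\Omega\nabla(\hat u-u)\cdot K\Delta_n$. Fix $1<b<d/(d-1)$ and split $K(z,y)$ at $|z-y|=n^{-1/d}$. The far part of $K\Delta_n(y)$ has second moment at most $C\eta_n^2$.

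For the near part we use the inequality of von Bahr and Esseen (1965), $\mathrm E|\sum Y_i|^b\le2\sum\mathrm E|Y_i|^b$ for independent centred $Y_i$ and $1\le b\le2$. It bounds the $b$-th moment by
$$Cn^{1-b}\int_0^{n^{-1/d}}t^{(1-d)b+d-1}\,dt=Cn^{-b/d}.$$
Hence $K\Delta_n$ has norm $O(\eta_n)$ in $\mathrm L^b(\mathrm P\otimes dy)$. By (11) and bounded convergence, $\nabla(\hat u-u)$ tends to zero in the dual space. Hölder's inequality gives $\mathrm ER_n=o(\eta_n)$.

(b) For $v\in\mathrm{Lip}_1$, put $c_v(x,y)=|x-y|-v(x)+v(y)\ge0$. Integrating against an optimal empirical coupling and taking expectations gives
$$\mathrm E\hat W\ge\int vf+\int\mathrm E\min_ic_v(X_{1,i},y)\,d\mu_2(y).\tag{12}$$
Since $\rho_1\le B$, a union bound shows that, for every $y$,
$$\mathrm E\min_i|X_{1,i}-y|\ge c\,n_1^{-1/d}.\tag{13}$$

Let $v$ be a potential defining $\mathcal C$, and let $|\nabla v(y)|<1$. Then $c_v(x,y)/|x-y|$ is bounded away from zero for $x$ near $y$. Also, $c_v(\cdot,y)$ is nondecreasing along half-lines from $y$. As $\Omega$ is bounded,
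$$\gamma(y)=\inf_{x\in\Omega\setminus\{y\}}\frac{c_v(x,y)}{|x-y|}>0 .$$
By (12) and (13), $\mathrm ER_n\ge c\,n_1^{-1/d}\int_{\mathcal C}\gamma\,d\mu_2$. Exchanging the samples gives a bound of order $n_2^{-1/d}$. Now apply (10).

The final assertion follows because the linear term in (4) has expected absolute value $O(n^{-1/2})$. ∎

### A.4 Proof of Theorem 3

We use only the properties $\mathrm E\hat\mu_j=\mu_j$ and $\operatorname{Var}\int g\,d\hat\mu_j\le(2/n)\int g^2d\mu_j$. The bootstrap empirical measures also have them, unconditionally, so one proof covers $R_n$ and $R_n^*$. Write $\eta=\eta_n$ and $b(x)=\min\{\eta,\eta^2/\sigma(x)\}$.

Smoothing the observations directly at scale $\eta$ would cost $\eta$. We first slide each observation along its ray, which lowers the cost to $b$.

*Step 1: sliding along rays.* On a ray, use the coordinate $y=\int_{s_0}^sJ$. In this coordinate $M$ is $B$-Lipschitz and vanishes at both ends. Hence
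$$T_1(y)=y+\frac{M(y)}{5B},\qquad T_2(y)=y-\frac{M(y)}{5B}$$
are increasing bijections of the ray, with slopes at least $4/5$. Extend them by the identity outside $\mathcal T$. They have three properties.

(i) *The image of $\mu_j$ under $T_j$ has density at most $5B/4$.* This follows from the bound on the slopes.

(ii) *$L_j(x):=|T_jx-x|\ge c\,\sigma(x)$.* If $L_j\le\ell$, then (J1) gives $M/(5B)\le2^{d-1}JL_j$. Otherwise use (7).

(iii) *For $g\ge0$,*
$$\int\Big(\int_{[x,T_jx]}g\,ds\Big)d\mu_j(x)\le\frac14\int\sigma g .$$
Indeed, the points $y$ whose segment covers a given $y_0$ form the interval between $T_j^{-1}y_0$ and $y_0$. Its length $l$ satisfies $l=M(T_j^{-1}y_0)/(5B)\le(M(y_0)+Bl)/(5B)$. Its mass under $\rho_j\,dy$ is therefore at most $Bl\le M(y_0)/4$. Fubini's theorem gives (iii).

*Step 2: smoothing.* Let $v\in\mathrm{Lip}_1$. By Jensen's inequality, for all $x,z$,
$$|v(x)-v_\eta(z)|\le\sqrt{|x-z|^2+\eta^2}\le|x-z|+\min\Big\{\eta,\frac{\eta^2}{2|x-z|}\Big\}.\tag{14}$$
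Put $w=v_\eta-u$. We have $u(T_1x)=u(x)-L_1(x)$ and $u(T_2x)=u(x)+L_2(x)$. So (14) and (ii) give
$$w(T_2x)-Cb(x)\le(v-u)(x)\le w(T_1x)+Cb(x).\tag{15}$$
Applying (14) to $u$, with $(T_jx,x)$ in place of $(x,z)$, gives in the same way
$$|u-u_\eta|\le Cb\quad\text{on }\Omega .\tag{16}$$

On $\mathcal T$ put $g_v=1-\nabla v_\eta\cdot\nabla u\ge0$, which is the derivative of $w$ along rays. By (2), $\int wf=-\int\sigma g_v$. Each of $w(T_1x)-w(x)$ and $w(x)-w(T_2x)$ is the integral of $g_v$ over the corresponding segment. Hence (iii) gives
$$\int w\circ T_1\,d\mu_1-\int w\circ T_2\,d\mu_2\le-\frac12\int\sigma g_v .$$

Let $\nu$ be the image of $\hat\mu_1-\mu_1$ under $T_1$ minus the image of $\hat\mu_2-\mu_2$ under $T_2$. By (15),
$$\int(v-u)\,d(\hat\mu_1-\hat\mu_2)\le C\int b\,d(\hat\mu_1+\hat\mu_2)-\frac12\int\sigma g_v+\int(v-u)_\eta\,d\nu+\int(u_\eta-u)\,d\nu .\tag{17}$$

*Step 3: the sampling error.* By (i), $\mathrm E(\int g\,d\nu)^2\le(C/n)\int_\Omega g^2$. So the last term of (17), which does not involve $v$, has expected absolute value at most $C\eta n^{-1/2}\le C\eta^2$.

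By (8), the third term equals $\int\nabla(v-u)\cdot\xi$, where $\xi=k_\eta*K\nu$. Since $|k_\eta*K(z,\cdot)|(y)\le C(|z-y|+\eta)^{1-d}$,
$$\mathrm E|\xi(y)|^2\le\frac Cn\int_\Omega(|z-y|+\eta)^{2-2d}\,dz\le C\eta^2 .$$
Put
$$\Xi=(k_\eta*|\xi|^2)^{1/2},\qquad G=(k_\eta*|\nabla v-\nabla u|^2)^{1/2}\le2 .$$
Then $\mathrm E\,\Xi^2\le C\eta^2$, and $\Xi$ vanishes outside $\Omega+\mathbb B_{2\eta}$. Convolution with $k_\eta$ preserves integrals, so Cauchy–Schwarz bounds the third term of (17) by $\int G\,\Xi$.

For a.e. $x\in\mathcal T$, the mean of $|\nabla v-\nabla u(x)|^2$ over $x+\mathbb B_\eta$ is at most $2g_v(x)$. The same holds with $u$ in place of $v$. Thus $G^2\le4(g_v+g_u)$ on $\mathcal T$, and a.e. in $\mathbb R^d$,
$$G\,\Xi\le\frac{\sigma G^2}{8}+2\min\Big\{\Xi,\frac{\Xi^2}\sigma\Big\}\le\frac\sigma2(g_v+g_u)+2\min\Big\{\Xi,\frac{\Xi^2}\sigma\Big\}.$$

On inserting this in (17), the terms containing $v$ cancel. By (2) and (16), $\int\sigma g_u=\int(u-u_\eta)f\le C\int_\Omega b$. Also $\mathrm E\min\{\Xi,\Xi^2/\sigma\}\le Cb$, and $(\Omega+\mathbb B_{2\eta})\setminus\Omega$ has measure $O(\eta)$. Taking the supremum over $v$ and then expectations gives
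$$\mathrm ER_n\le C\int_\Omega b+C\eta^2 .$$
Since $\sigma$ is bounded by (7), we have $\eta^2\le C\int_\Omega b$. This proves (5).

*Step 4: rates.* Under Assumption 2, Theorem 1(a) gives
$$|\{x\in\Omega:\sigma\le t\}|\le C\int_0^1|\{x\in\Omega:f^2\le Lt/y\}|\,dy\le Ct^{a/2}.$$
Therefore, for every $\zeta>0$,
$$\int_\Omega\min\{\zeta,\zeta^2/\sigma\}=\zeta\int_0^1|\{x\in\Omega:\sigma\le\zeta/y\}|\,dy\le C\zeta^{1+a/2}.\tag{18}$$
Under Assumption 3, $\eta^{-3/2}b\le\sigma^{-1/2}$ and $\eta^{-3/2}b\to0$ a.e. in $\Omega$. Theorem 1(b) and dominated convergence finish the proof. ∎

### A.5 Proof of Theorem 4

By (4), it suffices to bound the remainders. Case (c) follows from Theorem 3, because $\eta_n^{3/2}=n^{-1/2}$ when $d=3$.

For $d=2$, write $\eta=\eta_n$. We need a bound of order $o(\eta/\sqrt{\log n})$. Split at $\sigma=\sqrt\eta$, apply Theorem 1(a), and split again at $|f|=\eta^{1/8}$. For $N\ge1$ this gives
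$$\int_{\Omega\cap\mathbb B_N}\min\Big\{\eta,\frac{\eta^2}\sigma\Big\}\le C\eta\Big(|\{x\in\Omega\cap\mathbb B_{N+B/L}:|f|\le\eta^{1/8}\}|+N^2\eta^{1/4}\Big).\tag{19}$$
With $N$ fixed and large, (5) and (19) prove case (a).

In case (b), take $h=1/n$ and $\xi=k_h*K\Delta_n$. Replacing $v-u$ by $(v-u)_h$ changes its integral against $\Delta_n$ by at most $8h$. By (3) and (8),
$$R_n\le\frac8n+\sup_{v\in\mathrm{Lip}_1}\int\Big(\nabla(v-u)\cdot\xi-\frac\sigma2|\nabla(v-u)|^2\Big)\le\frac8n+2\int\min\Big\{|\xi|,\frac{|\xi|^2}\sigma\Big\}.\tag{20}$$
The kernel $k_h*K(z,\cdot)$ is bounded at $y$ by $C(1+|z|)^2/(|z-y|+h)$. It vanishes unless $y\in\Omega+\mathbb B_h$ and $|y|\le|z|+C$. The decay of the densities thus gives $\mathrm E|\xi(y)|^2\le C_k\eta^2(1+|y|)^{-2k}$ for every $k$.

Take $N=(\log n)^{1/(4A)}$ and split the expected integral in (20) into three regions.

- The complement of $\mathbb B_N$ contributes $O(\eta N^{2-k})$, which suffices for large $k$.
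- The region $\mathbb B_N\setminus\Omega$ contributes $O(\eta Nh)$, by convexity of $\Omega$.
- The region $\Omega\cap\mathbb B_N$ contributes $O(\eta N^A/\log n)=O(\eta(\log n)^{-3/4})$, by (19) and Markov's inequality for $\log_+(1/|f|)$.

Only second moments were used, so the same bounds hold for $R_n^*$. ∎

### A.6 Proof of Proposition 2

For $v\in\mathrm{Lip}_1$ we have $\int vf=-\int\theta(x_1)\,\partial_1v\le\int_0^1\theta$. So $u=-x_1$ is a potential. Its rays are parallel to the first axis, and $\sigma=\theta(x_1)$.

Take $v(x)=-\max(x_1,t)$ with $0<t<1$. Then $\int vf=W-\int_0^t\theta$. If $y_1\le t$, then $v$ is maximal at $y$, and so $c_v(x,y)\ge|x-y|$. By (12) and (13),
$$\mathrm ER_n\ge c\,\eta_nt-t^{k+1}.$$
Choose $t$ to be a small multiple of $\eta_n^{1/k}$. The last assertion follows from (10). ∎

### A.7 Proof of Theorem 5

Each cell is convex and has diameter at most $2h$. It contains the part of $\Omega$ within $h/2$ of its centre, and hence, by convexity of $\Omega$, a ball of radius $ch$. By equivalence of norms on polynomials, the kernel of $\Pi$ is bounded by $Ch^{-d}$. It vanishes between different cells.

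Taylor's theorem gives $\|\Pi f-f\|_\infty\le Ch^m$ and $\|\Pi u-u\|_\infty\le Ch$. Since $\Pi f-f$ has mean zero on each cell, $|\int v(\Pi f-f)|\le Ch^{m+1}$ for $v\in\mathrm{Lip}_1$. So $\tilde W$ is within $Ch^{m+1}$ of
$$W'=\sup_{v\in\mathrm{Lip}_1}\int v\,(f+\Pi\Delta_n).$$
Put $\xi=K(\Pi\Delta_n)$. As in (20),
$$0\le W'-W-\int\Pi u\,d\Delta_n\le2\int_\Omega\min\{|\xi|,|\xi|^2/\sigma\}.$$
The projection of $K(\cdot,y)$ is bounded at $z$ by $C(|z-y|+h)^{1-d}$. Hence $\mathrm E|\xi(y)|^2\le C\zeta^2$, where $\zeta^2=h^{2-d}/n$. By (18), the right side has expectation at most $C\zeta^{1+a/2}$. Finally, $\mathrm E|\int(\Pi u-u)\,d\Delta_n|\le Chn^{-1/2}$. Under (6), all three errors are $o(n^{-1/2})$. ∎

### A.8 Proof of Corollary 1

Since $|1-2\epsilon_0|<1$, the function $\psi$ is strictly increasing in the direction $e$. The densities are positive on $\Omega$, so $\tau^2(\psi)>0$.

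The error in estimating $D$ is $-\int e\cdot x\,d\Delta_n$. By Theorems 4 and 5, the error in estimating $W$ is $\int u\,d\Delta_n+o_P(r_n^{-1})$. The ordinary delta method shows that the error in the MVR is $\int\psi\,d\Delta_n+o_P(r_n^{-1})$, which gives the normal limits.

For the bootstrap,
$$\hat W^*-\hat W=\int u\,d\big[(\hat\mu_1^*-\hat\mu_1)-(\hat\mu_2^*-\hat\mu_2)\big]+R_n^*-R_n .$$
By Theorem 4 and Markov's inequality, the conditional expectation of $r_n|R_n^*-R_n|$ tends to zero in probability. The bootstrap central limit theorem for the sample means of $(e\cdot X_j,u(X_j))$ and the delta method prove (a).

For (b), Assumption 2 and Proposition 1 give $|\mathcal C|=0$. Section A.3 then shows that $\hat u\to u$ uniformly on $\Omega$, almost surely. Hence $\hat\tau^2\to\tau^2(\psi)$. ∎

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4.

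Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.

Baíllo, A., Cárcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.

Caffarelli, L., Feldman, M. and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Evans, L. C. and Gangbo, W. (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137.

Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* 30.

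Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249.

Leshno, M. and Levy, H. (2002). Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Sci.* 48.

Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv preprint.

Light, B. (2026). Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.

Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.

Müller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

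Rioux, G., Nitsure, A., Rigotti, M., Greenewald, K. and Mroueh, Y. (2024). Multivariate stochastic dominance via optimal transport and applications to models benchmarking. *NeurIPS*.

Sadhu, R., Goldfeld, Z. and Kato, K. (2021). Limit distribution theory for the smooth 1-Wasserstein distance with applications. arXiv:2107.13494.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.

Tsetlin, I. and Winkler, R. L. (2018). Multivariate almost stochastic dominance. *J. Risk Insurance* 85.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
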